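# A short convergence proof for an entropy-like proximal algorithm with quasi-convex or homogeneous objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence results of Chen and Pan for the iteration $x^k\in\operatorname{argmin}\{f(x)+\mu_k d(x,x^{k-1})\}$, where $d$ is the entropy-like distance with kernel $t-1-\ln t$. The function $f$ is closed, finite on the positive orthant and differentiable on its domain, and it attains its minimum over $x\ge 0$. The iterates converge if $f$ is quasi-convex, and they are bounded if $f$ is homogeneous with respect to a solution. In both cases, every accumulation point is a solution when $\mu_k\to0$, and the first-order conditions hold in the sense of upper limits when $\mu_k$ is bounded. The proof treats both cases together and rests on one scalar tangent-line inequality. Two examples show that the ordinary limits printed in the original first-order conditions need not exist. They do exist when $f$ is quasi-convex with a continuous gradient.

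**Key words.** Proximal algorithm, entropy-like distance, quasi-convex function, homogeneous function, Fejér convergence.

## 1 Introduction

The proximal point method of Martinet [8] and Rockafellar [10] minimizes a function $f$ by repeatedly minimizing $f(x)+\mu_k\|x-x^{k-1}\|^2$, with $\mu_k>0$. For the problem

$$\min f(x)\quad\text{s.t.}\quad x\ge0, \tag{1}$$

an entropy-like distance can take the place of the quadratic term and keep the iterates positive. We consider the algorithm

$$x^0>0,\qquad x^k\in\operatorname*{argmin}_{x>0}\left\{f(x)+\mu_k d(x,x^{k-1})\right\}, \tag{2}$$

where

$$d(x,y):=\sum_{i=1}^n\delta(x_i,y_i),\qquad \delta(s,t):=t\ln(t/s)+s-t\quad(s>0,\ t\ge0), \tag{3}$$

and $0\ln0=0$. Minimizing over $x\ge0$ in (2) is equivalent, since the distance term is infinite on the boundary. For convex $f$, this algorithm goes back to Eggermont [5] and belongs to the family studied in [6, 12].

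Chen and Pan [3, Propositions 3.3 and 3.4] analyzed (2) for a differentiable $f$ that is quasi-convex or homogeneous with respect to a solution, assuming a nonempty and bounded solution set. Cunha, da Cruz Neto and Oliveira [4] treated the quasi-convex case without a boundedness assumption, and other distances are covered in [9, 11]. Alvarez, Bolte and Brahic [1] proved a continuous-time counterpart. In the proofs known to us, the first-order conditions need a separate argument at the limit of the iterates, which deals with the boundary through index sets, as in [3], or through a normal cone, as in [1] and the recent work [2] on Bregman methods.

The purpose of this paper is to prove both propositions of [3] at once, without that separate argument. We use one inequality for a single coordinate, Lemma 3.2. Summed over the coordinates, it gives Fejér monotonicity. Summed over the iterations, it gives the first-order conditions, with no distinction between zero and positive coordinates and no need for the iterates to converge. A classical square-root bound replaces the lemmas on level sets and sequences in [3].

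Several ingredients are known. The sum of our inequality over the coordinates is [3, Lemma 2.8(a)] combined with the optimality condition for (2), and its continuous analogue appears in [1]. The Fejér argument and the comparison used for $\mu_k\to0$ are the standard ones; see [3, 6]. The segment property shared by quasi-convex and homogeneous functions is the star quasiconvexity studied by Khanh and Lara [7]. Our simplification comes from using the inequality before the coordinates are summed, at an arbitrary reference value. No result of these papers is assumed.

One point in the original statements needs correction. The first-order conditions in [3] are written with ordinary limits, but Section 4 shows that these limits can fail to exist under the hypotheses of either proposition. We prove the conditions with upper limits, which is what the argument of [3] yields at a zero coordinate. This gives the printed inequalities whenever their limits exist. Corollary 3.4 says more when the gradient is continuous.

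In what follows, $\mathbb R^n_+$ and $\mathbb R^n_{++}$ are the nonnegative and positive orthants, and $\partial_i f$ is the $i$th partial derivative. The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is always closed (that is, lower semicontinuous), with $\operatorname{dom}f\supseteq\mathbb R^n_{++}$.

## 2 Preliminaries

We need two definitions and three elementary facts about $\delta$.

**Definition 2.1** *The function $f$ is quasi-convex if $f\le\max\{f(x),f(y)\}$ on the segment joining any $x,y\in\operatorname{dom}f$. It is homogeneous with respect to $x^*\in\operatorname{dom}f$, of degree $\kappa>0$, if*

$$f(x^*+\lambda(x-x^*))-f(x^*)=\lambda^\kappa\big(f(x)-f(x^*)\big)\qquad\forall x\in\operatorname{dom}f,\ \lambda\ge0. \tag{4}$$

**Property 2.2** *The function $\delta$ is continuous on $(0,\infty)\times[0,\infty)$, and for each $t\ge0$:*

(a) *$\delta(\cdot,t)$ is convex, with derivative $1-t/s$ at $s$;*

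(b) *$\delta(s,t)\ge(\sqrt s-\sqrt t)^2$ for all $s>0$;*

(c) *$\delta(s,t)\to0$ as $s\to t$, and if $t>0$, then $\delta(s,t)\to+\infty$ as $s\to0$.*

**Proof.** Continuity, (a) and (c) are read off from (3). Part (b) is an equality for $t=0$. For $t>0$, the bound $\ln a\le a-1$ gives $t\ln(t/s)=-2t\ln\sqrt{s/t}\ge2t-2\sqrt{st}$. □

## 3 Main results

We use the assumptions of [3], except that the solution set may be unbounded.

**(A1)** Problem (1) has a solution. Its optimal value is denoted by $f^*$.

**(A2)** $f$ is differentiable on $\operatorname{dom}f$ and quasi-convex.

**(A3)** $f$ is differentiable on $\operatorname{dom}f$ and homogeneous with respect to a solution of (1).

**Lemma 3.1** *Under (A1), the minimum in (2) is attained at every step, and*

$$f(x^k)+\mu_k d(x^k,x^{k-1})\le f(x^{k-1}). \tag{5}$$

**Proof.** The objective in (2) is finite and lower semicontinuous on $\mathbb R^n_{++}$, and it is at least $f^*+\mu_kd(\cdot,x^{k-1})$. By Property 2.2(b)–(c), each of its level sets lies in a compact subset of $\mathbb R^n_{++}$, so it has a minimizer. Comparison with $x=x^{k-1}$ gives (5). □

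Thus $f(x^k)$ decreases to some $\beta\ge f^*$. Since $f$ is closed, every accumulation point $\bar x$ of $\{x^k\}$ satisfies

$$f(\bar x)\le\beta\le f(x^k)\qquad\forall k. \tag{6}$$

**Lemma 3.2** *Let $f$ be differentiable on $\mathbb R^n_{++}$ and let $\{x^k\}$ satisfy (2). For all $k\ge1$, all $i$ and all $t\ge0$,*

$$\mu_k^{-1}\,\partial_if(x^k)\,(x_i^k-t)\le\delta(x_i^{k-1},t)-\delta(x_i^k,t). \tag{7}$$

**Proof.** The optimality condition for (2) is

$$x_i^k\,\partial_if(x^k)=\mu_k(x_i^{k-1}-x_i^k). \tag{8}$$

So the left side of (7) equals $(1-t/x_i^k)(x_i^{k-1}-x_i^k)$, and (7) says that the convex function $\delta(\cdot,t)$ lies above its tangent at $x_i^k$. □

The next theorem covers Propositions 3.3 and 3.4 of [3].

**Theorem 3.3** *Assume (A1) and either (A2) or (A3). Let $\{\mu_k\}$ be any positive sequence and let $\{x^k\}$ be generated by (2). Then $\{x^k\}$ is bounded, and under (A2) it converges. Moreover:*

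(a) *if $\sum_k\mu_k^{-1}=+\infty$, in particular if $\{\mu_k\}$ is bounded, then for all $i$ and all $t\ge0$,*

$$\limsup_{k\to\infty}\partial_if(x^k)\ge0,\qquad\limsup_{k\to\infty}\partial_if(x^k)(t-x_i^k)\ge0; \tag{9}$$

(b) *if $\liminf_k\mu_k=0$, in particular if $\mu_k\to0$, then every accumulation point of $\{x^k\}$ solves (1). Under (A2), the sequence therefore converges to a solution.*

**Proof.** If $z\ge0$ and $f\le f(x^k)$ on the segment from $x^k$ to $z$, then $\langle\nabla f(x^k),x^k-z\rangle\ge0$. Summing (7) over $i$, with $t=z_i$, then gives

$$d(x^k,z)\le d(x^{k-1},z). \tag{10}$$

By Definition 2.1, this applies for every $k$ to a solution $z=x^*$, namely any solution under (A2) and the center of homogeneity under (A3). Hence $d(x^k,x^*)\le d(x^0,x^*)$, and $\{x^k\}$ is bounded by Property 2.2(b).

Under (A2), relation (6) shows that (10) also applies to an accumulation point $z=\bar x$. The nonincreasing sequence $d(x^k,\bar x)$ tends to $0$ along a subsequence by Property 2.2(c), so it tends to $0$. By Property 2.2(b), $x^k\to\bar x$.

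(a) Suppose that $\partial_if(x^k)(t-x_i^k)\le-\varepsilon<0$ for all $k>K$. Summing (7) over $k$ gives $\varepsilon\sum_{k>K}\mu_k^{-1}\le\delta(x_i^K,t)$, a contradiction. This proves the second inequality in (9). The first follows from it by taking $t=1+\sup_kx_i^k$, for which $t-x_i^k\ge1$.

(b) For fixed $x>0$, (2) gives $\beta\le f(x^k)\le f(x)+\mu_kd(x,x^{k-1})$. The sequence $d(x,x^{k-1})$ is bounded, because $d(x,\cdot)$ is continuous on $\mathbb R^n_+$. Hence $\beta\le f(x)$. Letting $x\to x^*$, where $f$ is differentiable and thus continuous, gives $\beta\le f^*$. Now apply (6). □

This completes the proof of the main results. A continuous gradient sharpens part (a), and yields the stationarity statement that follows Proposition 3.3 in [3].

**Corollary 3.4** *In Theorem 3.3(a), suppose also that $\nabla f$ is continuous on $\operatorname{dom}f$. Under (A2), both upper limits in (9) are limits, and the limit $\bar x$ of the iterates is stationary: $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ for all $x\ge0$. Under (A3), (9) holds with lower limits.*

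**Proof.** Under (A2), $\bar x\in\operatorname{dom}f$ by (6), so $\nabla f(x^k)\to\nabla f(\bar x)$. Stationarity follows by summing the second inequality in (9) over $i$, with $t=x_i$.

Under (A3), differentiating (4) at $\lambda=1$ gives $\langle\nabla f(x^k),x^k-x^*\rangle=\kappa(f(x^k)-f^*)\ge\kappa(\beta-f^*)$. Summing (7) over $i$ and $k$, with $t=x_i^*$, forces $\beta=f^*$. So every accumulation point $\bar x$ is a solution, and hence satisfies $\partial_if(\bar x)\ge0$ and $\partial_if(\bar x)(t-\bar x_i)\ge0$ for all $t\ge0$. The claim follows from the boundedness of $\{x^k\}$ and the continuity of $\nabla f$. □

## 4 Examples

This section is not needed for the proofs above. It shows that the limits printed in [3, Propositions 3.3(a) and 3.4(a)] need not exist, even with $\mu_k\equiv1$ and a bounded solution set. Put

$$h(s):=\int_0^s\left(2+\sin|\tau|^{-1/4}\right)d\tau.$$

Integration by parts gives $h(s)=2s+O(|s|^{5/4})$ near $0$. Thus $h$ is differentiable on $\mathbb R$, with $1\le h'\le3$.

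**Lemma 4.1** *Let $u_k,v_k,q_k$ be positive sequences such that*

$$u_k/5\le u_{k-1}-u_k\le4u_k,\qquad v_k^2\le v_{k-1}-v_k\le7v_k^2, \tag{11}$$

$$v_k^2\le q_k=O(u_k+v_k^2),\qquad|q_k-q_{k-1}|=O(u_k+v_k^3). \tag{12}$$

*Then all three sequences tend to $0$, and $h'(q_k)$ accumulates at both $1$ and $3$.*

**Proof.** By (11), $u_k$ decays geometrically, $v_k$ decreases to $0$, and $1/v_k-1/v_{k-1}\le7$. Hence $u_k=O(v_k^3)$. By (12), $q_k\to0$ and $q_{k-1}=q_k(1+O(q_k^{1/2}))$. So $q_k^{-1/4}$ tends to $+\infty$ with increments $O(q_k^{1/4})\to0$, and its sine accumulates at both $-1$ and $1$. □

**Example A (quasi-convex case).** Let $f(u,v)=h(q)$ with $q=u+v^2$. This function is differentiable and quasi-convex on $\mathbb R^2$, and $0$ is the only solution of (1). For any sequence $x^k=(u_k,v_k)$ generated with $\mu_k\equiv1$, equation (8) reads

$$u_{k-1}-u_k=h'(q_k)u_k,\qquad v_{k-1}-v_k=2h'(q_k)v_k^2.$$

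This gives (11) and (12). By Lemma 4.1, neither $\partial_1f(x^k)=h'(q_k)$ nor $\partial_1f(x^k)(1-u_k)$ converges.

**Example B (homogeneous case).** For $x=(u,v,w)\ne x^*:=(0,0,1)$, let

$$r=\|x-x^*\|,\qquad q=u/r+v^2/r^2,\qquad f(x)=r^2h(q)+\max\{w-1,0\}^2,$$

and set $f(x^*)=0$. Then $f$ is differentiable on $\mathbb R^3$, including at $x^*$ since $f=O(r^2)$. It is homogeneous of degree $2$ with respect to $x^*$, and the solution set of (1) is $\{(0,0,w):0\le w\le1\}$. For $u\ge0$ and $w<1$,

$$\nabla f=h'(q)\,(r,2v,0)+c\,(u,v,w-1),\qquad c=2h(q)-h'(q)\left(u/r+2v^2/r^2\right),\qquad|c|\le6q.$$

Fix $\varepsilon>0$ so small that, on the box $B=[0,\varepsilon]^2\times[1/4,3/4]$,

$$\tfrac14\le r\le1,\qquad\tfrac15\le\partial_1f\le4,\qquad v\le\partial_2f\le7v.$$

On $B$ we also have $v^2\le q\le4u+16v^2$ and $|\partial_3f|\le6q$. Take $\mu_k\equiv1$. Whenever $x^k\in B$, equation (8) gives (11) and

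$$|w_k-w_{k-1}|\le6q_k\le120\left(u_{k-1}-u_k+v_{k-1}-v_k\right). \tag{13}$$

Start at $x^0=(\eta,\eta,1/2)$. If $x^0,\dots,x^{k-1}\in B$, then (11) and (13) give $u_{k-1},v_{k-1}\le\eta$ and $|w_{k-1}-1/2|\le240\eta$. By (5) and Property 2.2(b),

$$\sum_i\Big(\sqrt{x_i^k}-\sqrt{x_i^{k-1}}\Big)^2\le f(x^0)=O(\eta).$$

So $x^k\in B$, provided $\eta$ is below a threshold independent of $k$. By induction, all iterates lie in $B$.

On $B$, $\nabla q=(O(1),O(v),O(u+v^2))$. The mean value theorem, with (11) and (13), therefore gives (12). Since $r_k\in[1/4,1]$ converges by (11) and (13), Lemma 4.1 shows that $\partial_1f(x^k)=r_kh'(q_k)+o(1)$ has no limit. The same holds for $\partial_1f(x^k)(1-u_k)$.

## 5 Conclusions

Under (A1) and either (A2) or (A3), the tangent-line inequality (7) yields the boundedness of the iterates, their convergence under (A2), and the first-order conditions (9) when $\sum_k\mu_k^{-1}=+\infty$. A direct comparison gives optimality when $\liminf_k\mu_k=0$. The proof needs neither a bounded solution set nor a positive lower bound on $\mu_k$. The upper limits in (9) cannot in general be replaced by ordinary limits, and we claim the version with lower limits only when the gradient is continuous.
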